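# Practical partial stabilization along arbitrary trajectories: a necessary and sufficient condition for bracket-generating systems with proper outputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when one continuous controller can keep the output of a control-affine system arbitrarily close to every reference curve of bounded speed in a compact set, from every initial state with a small output error. The control vector fields are assumed smooth and bracket generating, the drift locally bounded uniformly in time, and the output map smooth and proper. No rank condition is imposed on the output. We prove that tracking is possible if and only if the inclusions between preimages of concentric balls, below the injectivity radius, are homotopy equivalences. A smooth time-periodic feedback then suffices, with one additional integrator if the state dimension is four. For Euclidean outputs that violate the condition, we determine the best accuracy up to a factor linear in the dimensions. As a case study, we show that under any continuous controller a serial arm with $n$ joints makes an orientation error of $180^\circ$ on some reference consisting of $\lceil n/2\rceil$ full turns, however slowly they are performed.

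## I. Introduction

In many tracking tasks only a part of the state has to follow a prescribed motion, such as the position of a vehicle or the orientation of a tool carried by a redundant arm. These tasks belong to the theory of partial stability [1]. For an underactuated system the reference need not be feasible, and the natural goal is to keep the output in a thin tube around it.

Much is known when the full state of a bracket-generating driftless system is to be controlled. Equilibria can be stabilized by smooth periodic feedback [2], and arbitrary curves can be approximated by admissible ones [3]. The transverse function approach [4] provides practical tracking on Lie groups. Explicit trigonometric feedback laws for non-feasible curves are constructed in [5], [6].

In the paper [7], Grushkovskaya, Vasylieva and Zuyev posed the tracking problem for a part of the variables. They designed a sampled oscillating feedback, assuming uniform bounds and that the control fields and their first brackets project onto the whole output space. Any rank condition of this kind, with brackets of whatever length, forces the output map to be a submersion. The kinematic maps of robots usually are not submersions.

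Design methods for singular outputs include damped least squares [8] and the continuation controller of [9], which passes isolated singularities of square systems under a transversality condition. On the negative side, Gottlieb [10] proved that every smooth map from a torus to $S^2$ or $SO(3)$ has singular points. Baker and Wampler [11] excluded cyclic tracking algorithms for such tasks; see also the survey [12]. These negative results concern exact inversion. They leave open whether a controller that has high gain and memory, and is allowed a small error, can cope with the singularities.

This paper answers that question for bracket-generating systems with proper outputs.

- Theorem 1 gives a necessary and sufficient condition for continuous tracking with arbitrary accuracy from all initial states near the reference. The condition involves only the output map. To our knowledge, it is the first such criterion that admits arbitrary singularities. When it holds, a smooth periodic feedback without memory suffices in every state dimension except four, where we add one integrator.
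- Theorem 2 bounds the attainable accuracy when the condition fails. For Euclidean outputs, the lower and upper bounds differ by a factor linear in the dimensions.
- Corollary 1 shows that the rank condition of [7], with brackets of arbitrary length, is necessary for generic outputs. It is not necessary for all outputs.
- Theorem 3 shows that no finite redundancy lets a continuous controller of a serial arm track all orientation references with an error below $180^\circ$, even from one chosen initial state.

The proofs use several known ideas. In topological language, our condition describes the approximate fibrations of Coram and Duvall [13], and Lemma 1 is a quantitative form of their lifting argument. Isotopy versions of the lifting property for high-dimensional topological manifolds appear in [14]. We obtain the smooth isotopies needed for feedback from the weak h-cobordism theorem [15], [16]. Lemma 2 is a parametric version of approximation results in [3], [17]. Loop space homology was first applied to arms in [10].

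Section II states the problem, and Section III contains the main results. Section IV treats serial arms. The proofs are given in the Appendix.

## II. Preliminaries

### A. Notations and definitions

We study the system
$$
\dot x=f_0(t,x)+\sum_{k=1}^m f_k(x)u_k,\qquad y=h(x). \tag{1}
$$
The state $x$ lies in a connected smooth manifold $X$ without boundary, of dimension $n\ge1$. The control $u\in\mathbb R^m$ is unconstrained. The output lies in a connected complete Riemannian manifold $Y$ of dimension $n_1\ge1$, with distance $d$ and injectivity radius $\iota>0$. This includes $\mathbb R^{n_1}$, where $\iota=\infty$, and all connected closed manifolds. Stabilization of a part of the variables is the case $x=(y,z)$, $h(x)=y$.

For $y\in Y$ and $r>0$, put
$$
\rho_y(x)=d(h(x),y),\qquad U_r(y)=\{x\in X:\rho_y(x)<r\}.
$$
For a compact set $K\subset Y$ and $L>0$, let $\mathcal R(K,L)$ be the set of $L$-Lipschitz curves $y^*:[0,\infty)\to K$, with the topology of uniform convergence on bounded intervals. The tracking error is $e(t)=d(h(x(t)),y^*(t))$.

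Let $v:\mathbb R\times X\times Y\to\mathbb R^m$ be smooth and 1-periodic in its first argument, and let $\varepsilon>0$. We use the *memoryless feedback*
$$
u=\varepsilon^{-1}v\big(t/\varepsilon,\,x(t),\,y^*(t)\big) \tag{2}
$$
and the *sampled feedback*
$$
u=\varepsilon^{-1}v\big((t-t_j)/\varepsilon,\,x(t_j),\,y^*(t_j)\big),\qquad t\in[t_j,t_{j+1}),\quad t_j=t_0+j\varepsilon. \tag{3}
$$
The latter corresponds to the $\pi_\varepsilon$-solutions of [7]. Our necessary conditions apply to a much larger class of controllers.

**Definition 1.** A *continuous tracking law of accuracy $p$* on $\mathcal R(K,L)$ is a continuous map $(x^0,y^*,t)\mapsto x(t)\in X$, defined for all $y^*\in\mathcal R(K,L)$, $x^0\in h^{-1}(y^*(0))$ and $t\ge0$, such that $x(0)=x^0$ and $e(t)\le p$ for all $t$.

The curve $x(\cdot)$ need not solve (1), and it may depend on future values of $y^*$. The definition therefore covers dynamic feedback and planners with preview, provided that the motion depends continuously on the data.

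Write $D^j$ for the closed unit ball in $\mathbb R^j$ and $S^{j-1}$ for its boundary, with $S^{-1}=\emptyset$.

**Definition 2.** A number $\delta>0$ is *admissible* if the following holds for all $y\in Y$, $j\ge0$ and $0<r\le r'<\iota-\delta$. Every continuous map
$$
g:(D^j,S^{j-1})\to(U_{r'}(y),U_r(y))
$$
is homotopic, through maps of pairs into $(U_{r'+\delta}(y),U_{r+\delta}(y))$, to a map with values in $U_{r+\delta}(y)$. The *defect* $\delta(h)\in[0,\infty]$ is the infimum of the admissible numbers.

Every number greater than $\delta(h)$ is admissible. The defect measures how long topological changes of $U_r(y)$ persist as $r$ grows, in the spirit of [18].

### B. Problem statement

**Problem 1.** *Given a compact set $K\subset Y$ and numbers $L,R,p,T>0$ with $R+p<\iota$, find $v$ such that the following holds for all sufficiently small $\varepsilon$. For every $y^*\in\mathcal R(K,L)$, every $t_0\ge0$ and every initial state with $e(t_0)\le R$, the closed-loop solution exists on $[t_0,\infty)$ and satisfies*
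$$
e(t)\le e(t_0)+p\quad(t\ge t_0),\qquad e(t)\le p\quad(t\ge t_0+T). \tag{4}
$$

Thus the family of sets $\{x:\rho_{y^*(t)}(x)\le p\}$ is reached in a prescribed time with a small overshoot. For any $\lambda>0$, choosing $T\le p/(\lambda R)$ gives
$$
e(t)\le\exp(-\lambda(t-t_0))\,e(t_0)+2p .
$$
Like the final estimate in [7], this is a practical stability bound with an additive offset. We do not claim Lyapunov stability of the tube of radius exactly $p$. Note also that one feedback must serve all curves in $\mathcal R(K,L)$.

## III. Main results

**Assumption 1.**

- A1) The fields $f_1,\dots,f_m$ are smooth and, together with their iterated Lie brackets, span $T_xX$ at every $x$.
- A2) The map $h$ is smooth and proper, that is, preimages of compact sets are compact.
- A3) The drift $f_0$ is continuous, locally Lipschitz in $x$, and bounded on $[0,\infty)\times C$ for every compact $C\subset X$.

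Properness takes the place of the uniform bounds in the $z$-variables used in [7]. Assumption 1 holds for the underwater vehicle of [7] when its state space is taken to be $SE(3)$.

**Theorem 1.** *Under Assumption 1, the following statements are equivalent.*

*(a) For all $y\in Y$ and $0<r<r'<\iota$, the inclusion $U_r(y)\subset U_{r'}(y)$ is a homotopy equivalence.*

*(b) For every compact $K\subset Y$ and every $p>0$, there is a continuous tracking law of accuracy $p$ on $\mathcal R(K,L)$ for some $L>0$.*

*(c) For all data, Problem 1 is solvable by a sampled feedback (3).*

*If $n\ne4$, they are also equivalent to:*

*(d) For all data, Problem 1 is solvable by a memoryless feedback (2).*

*If $n=4$, they are equivalent to (d) for system (1) extended by one integrator $\dot\zeta=u_{m+1}$, $\zeta\in S^1$.*

The function $v$ that we construct does not depend on $f_0$, $L$ or $T$. These affect only how small $\varepsilon$ must be.

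Condition (a) is equivalent to $\delta(h)=0$. The next result also covers positive defects.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If for every compact $K\subset Y$ there is a continuous tracking law of accuracy $p>0$ on some $\mathcal R(K,L)$, then $p\ge\delta(h)$.*

*(ii) Problem 1 is solvable by a sampled feedback (3) for all data with*
$$
p>(2n+2n_1+3)\,\delta(h).
$$

Part (i) uses only the continuity of $h$. For $Y=\mathbb R^{n_1}$, the restriction $R+p<\iota$ is void, so the best accuracy lies between $\delta(h)$ and $(2n+2n_1+3)\delta(h)$.

A *fold* is a point near which $h(\xi,\zeta)=(\xi,q(\zeta))$ in suitable coordinates, with $\xi\in\mathbb R^{n_1-1}$ and a nondegenerate quadratic form $q$ of any signature.

**Corollary 1.** *Let Assumption 1 hold and $n\ge n_1$. If $h$ is a submersion, then (a) holds. If $h$ has a fold, then (a) fails. Consequently, for a residual set of proper maps in the Whitney topology, (a) holds if and only if $h$ is a submersion.*

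Under A1), being a submersion is exactly the rank condition of [7] with brackets of arbitrary length.

**Remark 1.** Every smooth proper map that is a topological fibre bundle satisfies (a). A singular example is $h(x,\theta)=x^3-\cos\theta$ on $\mathbb R\times S^1$.

Theorem 1 cannot in general be reduced to the rank condition by perturbing the output. Let $X$ be an exotic 7-sphere [19], obtained from two copies of $\mathbb R^7$ by a gluing $r\omega\mapsto r^{-1}\phi(\omega)$ with $\phi\in\mathrm{Diff}(S^6)$. In the first chart put $h(r\omega)=\psi(r)\omega$, where $\psi'>0$, $\psi(r)=r$ near zero and $\psi(r)=\exp r$ for large $r$. This extends to a smooth homeomorphism $X\to S^7$, so (a) holds. Yet no submersion $X\to S^7$ exists, since it would be a diffeomorphism.

**Remark 2.** Suppose that $dh_x$ maps the span of the fields and their brackets onto $T_{h(x)}Y$ at every $x$. Then (d) holds in every dimension under A2) and A3) alone; see the end of Appendix C. For proper outputs, this extends the result of [7] to brackets of any length and to classical solutions.

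**Remark 3.** If (d) holds, unbounded references and convergence to zero can be handled by giving up periodicity and bounded gain. Consider $L$-Lipschitz references with $y^*(0)\in K$, and let $e(0)\le R<\iota$. Choose positive numbers $p_j<\min\{R,\iota-R\}$. On $[j,j+1]$, use the feedback for the closed $L(j+1)$-neighborhood of $K$, with $p=p_j$, $T=1$ and $1/\varepsilon\in\mathbb N$. The functions $v$ constructed below vanish near integer times, so for them the resulting law is smooth. It gives $e(t)\le p_{j-1}+p_j$ on $[j,j+1]$ for $j\ge1$.

**Remark 4.** The exception $n=4$ reflects a question of topology. Let $W$ be a smooth homotopy 4-sphere with two open balls removed, and form $X$ by attaching two half-infinite collars. Let $h:X\to\mathbb R$ vanish on $W$. On the collars, let it be a strictly monotone function of the collar coordinate, flat at $W$ and tending to $-\infty$ and $+\infty$ respectively. Then (a) holds. With $f_0=0$, $y^*\equiv1$, $R=1$ and $p=1/2$, the flow given by (d) would embed $W$ smoothly in $S^3\times\mathbb R\subset\mathbb R^4$. The existence of such an embedding for every $W$ is a weak form of the smooth Poincaré conjecture, which to our knowledge is open.

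## IV. Case study: orientation of a redundant arm

Consider a serial arm with $n$ revolute or prismatic joints. Its configuration space $X$ is a product of circles and open intervals, so its universal cover is contractible. The output is a pointing direction in $S^2$ or an orientation in $SO(3)$. Distances are angles, and the largest possible error is $\pi$.

Definition 1 requires tracking from every initial state with zero error. A designer might hope to escape the obstruction by choosing one good initial posture and using redundancy to avoid the bad ones. We show that this works only for a limited time.

Fix $y_0\in Y$ and $L>0$. Define a family of references $y^*_\xi$, $\xi\in M$, which start at $y_0$, have speed $L$ and have length $\ell$.

- For $Y=S^2$, the reference follows $n$ consecutive half great circles between $y_0$ and $-y_0$. Here $M=(S^1)^n$ and $\ell=n\pi$.
- For $Y=SO(3)$, it makes $\lceil n/2\rceil$ consecutive full turns, each about an arbitrary fixed axis. Here $M=(S^2)^{\lceil n/2\rceil}$ and $\ell=2\pi\lceil n/2\rceil$.

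**Theorem 3.** *Let $X$ have a contractible universal cover, let $Y$ be $S^2$ or $SO(3)$, and let $h:X\to Y$ be continuous. If $x:M\times[0,\ell/L]\to X$ is continuous and $x(\xi,0)$ does not depend on $\xi$, then*
$$
d\big(h(x(\xi,t)),y^*_\xi(t)\big)=\pi
$$
*for some $\xi\in M$ and $t\in[0,\ell/L]$.*

The theorem applies to every locally Lipschitz controller, static or dynamic, acting on velocities or on torques, as long as the closed-loop solutions exist. For a seven-joint arm, four full turns suffice to produce an error of $180^\circ$. Discontinuous and hybrid controllers are not covered.

For $SO(3)$, the linear growth of $\ell$ with $n$ is of the right order. The Euler angle map
$$
E(\theta)=R_3(\theta_1)R_2(\theta_2)R_1(\theta_3)
$$
has a smooth right inverse $\Theta$, with $\Theta(I)=0$, on the set of rotations that do not send the first coordinate axis to the third. This set contains the open ball of radius $\pi/2$ about $I$. Take $n=3q$ and the arm
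$$
h(\theta^1,\dots,\theta^q)=y_0E(\theta^1)\cdots E(\theta^q).
$$
Let $LT_1<n\pi/6$, put $t_i=iT_1/q$, and let $\tau_i(t)$ be the point of $[t_{i-1},t_i]$ nearest to $t$. The law
$$
\theta^i(t)=\Theta\big(y^*(t_{i-1})^{-1}y^*(\tau_i(t))\big)
$$
is continuous and causal. The product defining $h$ telescopes, so every $L$-Lipschitz reference starting at $y_0$ is tracked exactly on $[0,T_1]$. For $n$ divisible by three, the best guaranteed length of tracking by an $n$-joint arm therefore lies between $n\pi/6$ and $(n+1)\pi$.

## V. Conclusion

For bracket-generating systems with proper outputs, continuous tracking of all curves with arbitrary accuracy is decided by the topology of the sets $U_r(y)$. Outside dimension four, memory and preview do not enlarge the class of outputs for which this is possible. For serial arms, redundancy postpones the loss of orientation tracking but cannot prevent it.

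Our feedback uses high gain and is less explicit than that of [7]. We have not determined the best factor in Theorem 2, nor a criterion for singular outputs when A1) fails.

## Appendix

In Sections A–D, we fix a complete Riemannian metric on $X$ for which $h$ is 1-Lipschitz. Such a metric is obtained by adding the pullback of the metric of $Y$ to any complete metric.

We use two standard facts [20, Section 4.1]. First, if a map $(D^j,S^{j-1})\to(A,B)$ is homotopic as a map of pairs to a map into $B$, then the homotopy can be chosen fixed on $S^{j-1}$. Second, an inclusion $B\subset A$ of manifolds is a homotopy equivalence if and only if every such map, for every $j\ge0$, can be deformed into $B$ in this way.

It follows that (a) implies $\delta(h)=0$. Conversely, by compactness, a map of $(D^j,S^{j-1})$ into $(U_{r'}(y),U_r(y))$ takes values in $(U_{r'-\delta}(y),U_{r-\delta}(y))$ for some $\delta\in(0,r)$. Hence $\delta(h)=0$ implies (a).

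### A. Two auxiliary lemmas

**Lemma 1.** *Let $P$ be a compact polyhedron of dimension at most $N$. Let $g:P\to X$ and $G:P\times[0,1]\to Y$ be continuous, and put $e_0(\xi)=d(h(g(\xi)),G(\xi,0))$. Suppose that $\delta>\delta(h)$ and $\max e_0+(N+2)\delta<\iota$. Then there is a continuous $\tilde G:P\times[0,1]\to X$ with $\tilde G(\cdot,0)=g$ such that $E=d(h\circ\tilde G,G)$ satisfies*
$$
E(\xi,s)\le e_0(\xi)+(N+2)\delta,\qquad E(\xi,1)\le(N+1)\delta .
$$

*Proof.* Write $\delta=\delta_0+3\mu$ with $\delta_0$ admissible and $\mu>0$. Triangulate $P$ and choose $0=s_0<\dots<s_I=1$ so finely that $G$ and $e_0$ vary by less than $\mu$ on every prism $\sigma\times[s_i,s_{i+1}]$. By induction on $j$, we define $\tilde G$ over the $j$-simplices so that, over them,
$$
E\le e_0+(j+2)\delta,\qquad E(\cdot,s_i)\le(j+1)\delta\quad(i\ge1). \tag{5}
$$

Fix a $j$-simplex $\sigma$ and proceed by induction on $i$. The map $\tilde G$ is already defined on
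$$
\Delta=(\sigma\times\{s_i\})\cup(\partial\sigma\times[s_i,s_{i+1}]).
$$
This is a $j$-disk with boundary $\partial\sigma\times\{s_{i+1}\}$. We have $E\le e_0+(j+1)\delta$ on $\Delta$ and $E\le j\delta$ on $\partial\Delta$. Let $y$ be a value of $G$ on the prism, and put
$$
r=j\delta+\mu,\qquad r'=\max_\sigma e_0+(j+1)\delta+\mu .
$$
Then $\tilde G$ maps $(\Delta,\partial\Delta)$ into $(U_{r'}(y),U_r(y))$, and $r'+\delta_0<\iota$.

By admissibility, $\tilde G|_\Delta$ is homotopic relative to $\partial\Delta$, inside $U_{r'+\delta_0}(y)$, to a map into $U_{r+\delta_0}(y)$. This homotopy extends $\tilde G$ to the prism, with the top face mapped into $U_{r+\delta_0}(y)$. On the prism,
$$
E<r'+\delta_0+\mu\le e_0+(j+2)\delta .
$$
On the top face, $E<r+\delta_0+\mu\le(j+1)\delta$. This proves (5). ∎

**Lemma 2.** *Assume A1). Let $Q$ be a manifold, and let $Z(s,x,\xi)\in T_xX$ be smooth with compact support in $[0,1]\times X\times Q$. For every $\mu>0$ there is a smooth $\mathbb R^m$-valued function $w$, compactly supported in $(0,1)\times X\times Q$, such that the solutions of*
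$$
\frac{dx}{ds}=Z(s,x,\xi)\qquad\text{and}\qquad\frac{dx}{ds}=\sum_k f_k(x)w_k(s,x,\xi)
$$
*with the same $x(0)$ and $\xi$ remain $\mu$-close on $[0,1]$.*

*Proof.* First let $Z$ be independent of $s$. Regard all fields as fields on $X\times Q$ tangent to the first factor, and write $\Phi^Z_s$ for the flow of $Z$. Call $Z$ *attainable* if there are fields $Z_i=a_if_{k_i}$ with $a_i\in C_c^\infty(X\times Q)$, and positive integers $q,q_1,\dots,q_l$, such that
$$
\Psi_\tau=\Phi^{Z_l}_{\tau^{q_l}}\circ\dots\circ\Phi^{Z_1}_{\tau^{q_1}}
$$
satisfies $\varphi\circ\Psi_\tau=\varphi+\tau^qZ\varphi+O(\tau^{q+1})$ for every smooth function $\varphi$.

Let $\Psi,\Psi'$ attain $Z,Z'$ with orders $q,q'$. Multiplying Taylor series shows that:

- $\Psi_\tau^{-1}$ attains $-Z$;
- $\Psi_{\tau^{q'}}\circ\Psi'_{\tau^q}$ attains $Z+Z'$;
- the group commutator of $\Psi_\tau$ and $\Psi'_\tau$ attains $\pm[Z,Z']$, with order $q+q'$.

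If $a,\chi\in C_c^\infty$ and $\chi=1$ near the support of $a$, then
$$
a[F,f_k]=[aF,\chi f_k]+(f_ka)F .
$$
By induction on the length, $aF$ is attainable for every left-nested bracket $F$ of the control fields and every $a\in C_c^\infty$. By A1) and a partition of unity, $Z$ is a finite sum of such fields. Hence $Z$ is attainable.

The maps $\Psi_\tau$ and $\Phi^Z_{\tau^q}$ differ by $O(\tau^{q+1})$ uniformly, and the maps $\Phi^Z_s$, $0\le s\le1$, are uniformly Lipschitz in $x$. Take $\tau=J^{-1/q}$ with a large integer $J$. A telescoping estimate shows that the $i$-th iterate of $\Psi_\tau$ differs from $\Phi^Z_{i/J}$ by $O(\tau)$ for all $i\le J$.

On each interval $[i/J,(i+1)/J]$, execute the $l$ factors of $\Psi_\tau$ in turn, using smooth nonnegative bumps in time with integral one. Each factor moves points by $O(\tau)$, so this defines the required $w$.

For a time-dependent $Z$, freeze $s$ on the intervals of a fine partition. By Grönwall's inequality, this changes the solutions arbitrarily little. Then approximate each of the finitely many autonomous pieces accurately enough. ∎

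We also use the following perturbation estimate. In the time $s=t/\varepsilon$, the closed loop reads
$$
\frac{dx}{ds}=\sum_k f_k(x)v_k+\varepsilon f_0 , \tag{6}
$$
and the reference moves by at most $L\varepsilon$ during one period. Compare (6) with the system in which $f_0$ is deleted and the reference is held at its initial value. Suppose that the initial states range over a compact set and that the comparison solutions exist to the end of the period. These solutions stay in a compact set, near which the two right-hand sides differ by $O(\varepsilon)$, by A3) and the smoothness of $v$. By Grönwall's inequality, the true solutions also exist to the end of the period, and the two tracking errors differ by $O(\varepsilon)$. This is uniform in the initial time and in $y^*\in\mathcal R(K,L)$.

### B. Proof of Theorem 2

(i) We show that $p$ is admissible. Let $g:(D^j,S^{j-1})\to(U_{r'}(y),U_r(y))$ with $r'+p<\iota$. Let $K$ be the closed ball of radius $r'$ about $y$, and take a tracking law on $\mathcal R(K,L)$. The references
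$$
y^*_\xi(t)=\exp_y\!\big(\max\{0,1-Lt/r'\}\,\exp_y^{-1}h(g(\xi))\big),\qquad \xi\in D^j,
$$
belong to $\mathcal R(K,L)$ and depend continuously on $\xi$. Let $x_\xi(t)$ be the corresponding motion from $g(\xi)$. Then
$$
\rho_y(x_\xi(t))\le\rho_y(g(\xi))+p,\qquad \rho_y(x_\xi(r'/L))\le p .
$$
This is the homotopy required by Definition 2.

(ii) Put $N=n+n_1$. Choose $\delta>\delta(h)$ and $\eta>0$ with $(2N+3)\delta+2\eta\le p$, and let $R_1=R+(N+1)\delta+\eta$. By A2), the set
$$
C=\{(x,y):y\in K,\ \rho_y(x)\le R_1\}
$$
is compact. Choose a compact polyhedral neighborhood $P$ of $C$ in $X\times Y$ on which $\rho_y(x)\le R_1+\eta$.

Apply Lemma 1 with $g(x,y)=x$ and $G((x,y),s)=y$. Its hypothesis holds because
$$
R_1+\eta+(N+2)\delta\le R+p<\iota .
$$
Let $Q$ be the interior of $P$. By Whitney approximation, at the cost of an error $\eta/3$, we may make $\tilde G$ smooth on $Q\times[0,1]$ without changing its initial values.

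The graph of $\tilde G$ is a closed submanifold of $[0,1]\times X\times Q$. Extend $\partial_s\tilde G$ from this graph, and cut it off outside a neighborhood of the part lying over $C$. This gives a compactly supported field $Z$ having $\tilde G(\xi,\cdot)$ as an integral curve for each $\xi\in C$.

Take $w$ from Lemma 2 with $\mu=\eta/3$. For $\xi=(x^0,y)\in Q$, let $x(s;\xi)$ be the solution from $x^0$ driven by $w$, and put
$$
v(s,\xi)=w(s,x(s;\xi),\xi).
$$
Extend $v$ by zero in $\xi$ and periodically in $s$. The result is smooth. When $f_0$ is deleted, the sampled feedback (3) reproduces $x(s;\xi)$.

For small $\varepsilon$, the estimate following (6) adds an error of at most $\eta/3$. Hence $e(t_j)\le R_1$ implies
$$
e(t)\le e(t_j)+(N+2)\delta+\eta\quad\text{on }[t_j,t_{j+1}],\qquad e(t_{j+1})\le(N+1)\delta+\eta\le R_1 .
$$
Induction on $j$ gives (4) whenever, in addition, $\varepsilon\le T$. ∎

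### C. Proof of Theorem 1

Closed-loop solutions depend continuously on the initial state and the reference. Thus each of (c) and (d) implies (b). For the extended system, fix $\zeta(0)$ and discard $\zeta$. Theorem 2 gives (b)$\Rightarrow$(a)$\Rightarrow$(c).

It remains to prove (a)$\Rightarrow$(d) for $n\ne4$. The case $n=4$ then follows, since Assumption 1 and (a) pass to $X\times S^1$.

A compact smooth manifold $W$ with $\partial W=\Sigma_0\sqcup\Sigma_1$ is an *h-cobordism* if both inclusions $\Sigma_i\subset W$ are homotopy equivalences. We use the following known result.

**Weak h-cobordism theorem.** *If $W$ is a smooth h-cobordism and $\dim W\ne4$, then $W\setminus\Sigma_1$ is diffeomorphic to $\Sigma_0\times[0,1)$.*

No condition on the fundamental group is needed. For $\dim W\ge5$ the result is due to Stallings [15]. For $\dim W\le3$ the cobordism is a product; in dimension three this uses the Poincaré conjecture. See also [16].

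Fix $y\in Y$ and write $\rho=\rho_y$. This function is proper, and it is smooth where $0<\rho<\iota$.

**Lemma 3.** *Assume (a). If $0<r<r'<\iota$ are regular values of $\rho$, then $W=\{r\le\rho\le r'\}$ is an h-cobordism.*

*Proof.* For small $\eta>0$, the intervals $[r-\eta,r+\eta]$ and $[r'-\eta,r'+\eta]$ are disjoint, lie in $(0,\iota)$ and contain no critical values. Put
$$
W^+=\{r-\eta<\rho<r'+\eta\},\qquad A=\{|\rho-r|<\eta\}.
$$
Along gradient lines, $W^+$ deformation retracts to $W$, and $A$ to $\{\rho=r\}$.

Given $g:(D^j,S^{j-1})\to(W^+,A)$, let $G$ move $h\circ g$ along radial geodesics to the sphere of radius $r$ about $y$. Apply Lemma 1 with $e_0=0$ and a very small $\delta$. By compactness, $\tilde G$ is a homotopy of maps of pairs into $(W^+,A)$ that ends in $A$. Hence $A\subset W^+$ is a homotopy equivalence, and so is $\{\rho=r\}\subset W$. The argument for $r'$ is the same. ∎

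**Lemma 4.** *Assume (a) and $n\ne4$. For $0<R_2<\iota$ and $\eta>0$, there is a smooth compactly supported $w:[0,1]\times X\to\mathbb R^m$ such that all solutions of $dx/ds=\sum_kf_k(x)w_k(s,x)$ satisfy*
$$
\rho(x(s'))\le\rho(x(s))+\eta\quad(s\le s'),\qquad \rho(x(0))\le R_2\ \Rightarrow\ \rho(x(1))\le\eta. \tag{7}
$$

*Proof.* By Sard's theorem, choose regular values $0<r_0<\dots<r_{q+1}<\iota$ with $q\ge2$, $r_1<\eta/2$, $r_q\ge R_2$, and consecutive gaps smaller than $\eta/6$.

For $2\le i\le q$, let $W_i=\{r_{i-2}\le\rho\le r_{i+1}\}$. Lemma 3 and the weak h-cobordism theorem give a diffeomorphism
$$
W_i\setminus\{\rho=r_{i+1}\}\cong\{\rho=r_{i-2}\}\times[0,1).
$$
Let $\tau$ be the last coordinate. By compactness, there are $0<a<b<1$ with
$$
\{\tau\le a\}\subset\{\rho\le r_{i-1}\},\qquad W_i\cap\{\rho\le r_i\}\subset\{\tau\le b\}.
$$
Take a nonnegative $\chi\in C_c^\infty(0,1)$ equal to one on $[a,b]$, and extend $Z_i=-\chi(\tau)\partial_\tau$ by zero to $X$. This field is supported in the interior of $W_i$. Its time-one flow maps $\{\rho\le r_i\}$ into $\{\rho\le r_{i-1}\}$.

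Run the time-one flows of $Z_q,Z_{q-1},\dots,Z_2$ in this order, smoothly reparametrized to fit into $[0,1]$. The resulting flow carries $\{\rho\le R_2\}$ into $\{\rho\le r_1\}$. Suppose that $Z_i$ is the first field to move a given solution after time $s$. Then $\rho(x(s))>r_{i-2}$, and $\rho<r_{i+1}$ at all later times. So $\rho$ increases by less than $\eta/2$.

Lemma 2, with $Q$ a point and $\mu=\eta/4$, now gives (7). ∎

We now combine these set-point controls into one feedback that is smooth in the reference value.

For $0<\eta\le1$, let $y_1,\dots,y_J$ be a maximal $\eta$-separated subset of $K$. Every $y\in K$ is within $\eta$ of some $y_i$. The balls of radius $\eta/2$ about the $y_i$ are disjoint. Comparing volumes shows that every $y\in K$ is within $2\eta$ of at most $N_0$ of these points, where $N_0$ does not depend on $\eta$. Fix $\eta$ so that
$$
(5N_0+3)\eta\le p/2 .
$$

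Let $w^i$ be given by Lemma 4 for the centre $y_i$ and $R_2=R+p$. Choose smooth functions $\lambda_i:Y\to[0,1]$ that equal one on the closed $\eta$-ball about $y_i$ and are supported in the open $2\eta$-ball. Choose smooth nondecreasing functions $\theta_i:[0,1]\to[0,1]$ that rise from zero to one, with $\theta_i'$ supported in $((i-1)/J,i/J)$. Define
$$
v(s,x,y)=\sum_{i=1}^J\lambda_i(y)\,\theta_i'(s)\,w^i\big(\lambda_i(y)\theta_i(s),x\big) \tag{8}
$$
and extend it periodically in $s$.

First delete the drift and hold $y\in K$ fixed. During the $i$-th subinterval, the state follows a solution driven by $w^i$ over the time range $[0,\lambda_i(y)]$. At most $N_0$ of the numbers $\lambda_i(y)$ are nonzero, and for those $|\rho_y-\rho_{y_i}|\le2\eta$. By (7), each of these subintervals increases $\rho_y$ by at most $5\eta$. Hence
$$
\rho_y(x(s'))\le\rho_y(x(s))+5N_0\eta,\qquad 0\le s\le s'\le1. \tag{9}
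$$

Suppose that $\rho_y(x(0))\le R+p/2$, and take $i$ with $d(y,y_i)\le\eta$. Then $\lambda_i(y)=1$. By (9), $\rho_{y_i}\le R_2$ at the beginning of the $i$-th subinterval, so $\rho_y\le2\eta$ at its end. Applying (9) again gives
$$
\rho_y(x(1))\le(5N_0+2)\eta. \tag{10}
$$

Now restore the drift and the motion of the reference. For small $\varepsilon$, the estimate following (6) adds at most $\eta$ to (9) and (10). Thus, whenever $e(t)\le R+p/2$:

- $e(t')\le e(t)+p/2$ until the end of the current period;
- $e(t+\varepsilon)\le p/2$ if $t$ is a multiple of $\varepsilon$.

Let $e(t_0)\le R$. Up to the next multiple of $\varepsilon$, the error is at most $e(t_0)+p/2$. During the following period it is at most $e(t_0)+p$. From the end of that period on, it is at most $p/2$ at multiples of $\varepsilon$ and at most $p$ between them. This proves (4) when $2\varepsilon\le T$. ∎

To justify Remark 2, take the field $-c\,\chi(\xi)\,\xi$ in normal coordinates at $y$. Here $c$ is large, and $\chi\ge0$ is a cutoff with compact support in $\{|\xi|<\iota\}$, equal to one for $|\xi|\le R_2$. By the rank condition, properness and a partition of unity, this field lifts through $h$ to a finite sum of fields $aF$, where $a\in C_c^\infty(X)$ and $F$ is a control field or a left-nested bracket. The proof of Lemma 2 uses A1) only to obtain such a representation. It therefore yields (7), and the construction (8) applies unchanged.

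### D. Proof of Corollary 1

A proper submersion is a fibre bundle by Ehresmann's theorem. It is trivial over every ball of radius less than $\iota$, so (a) holds.

Let $x_0$ be a fold, and let $\Sigma$ be the hypersurface $\{y_{n_1}=0\}$ in the fold coordinates. Choose $y$ on the normal geodesic to $\Sigma$ through $h(x_0)$, at a small distance $c>0$. Then $\psi=d(\cdot,y)$, restricted to $\Sigma$, has a nondegenerate minimum at $h(x_0)$, and $\partial\psi/\partial y_{n_1}\ne0$ there. Hence $\rho_y=\psi(\xi,q(\zeta))$ has a critical point at $x_0$. Its Hessian is block diagonal with nondegenerate blocks.

In Morse coordinates, $\rho_y=c-|a|^2+|b|^2$. For small $\mu>0$, put $r=c-\mu^2/2$ and $r'=c+\mu^2/2$. The disk $\{|a|\le\mu,\ b=0\}$ lies in $U_{r'}(y)$, and its boundary lies in $U_r(y)$. The set
$$
\{a=0,\ |b|\le\mu\}\cap U_{r'}(y)
$$
is a submanifold without boundary, closed in $U_{r'}(y)$ and disjoint from $U_r(y)$. It meets the disk once, transversally. The mod 2 intersection number is invariant under homotopies of pairs, so the disk cannot be deformed into $U_r(y)$. Thus (a) fails.

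Finally, by Thom's transversality theorem, folds are dense in the singular set for a residual set of smooth maps [21]. Such a map is either a submersion or has a fold. ∎

### E. Proof of Theorem 3

Homology is taken with coefficients in $\mathbb Z_2$. Put $T=\ell/L$, and let $y_1$ be the common endpoint of the references. Let $\Gamma(\xi)=y^*_\xi$, regarded as a point of the space of paths from $y_0$ to $y_1$. We first show that
$$
\Gamma_*[M]\ne0. \tag{11}
$$

A full turn in $SO(3)$ lifts to a half great circle in $S^3$. In both cases we may therefore work in a sphere $S^{q+1}$, with $q\in\{1,2\}$ and $M=(S^q)^k$. The references are then concatenations of $k$ meridians.

By the Bott–Samelson theorem [22], $H_*(\Omega S^{q+1})$ with the concatenation product is the polynomial algebra on a class $\alpha$ of degree $q$. This class is represented by the family of all meridians, closed up by the reverse of a fixed meridian $\beta$. The reversed family represents $-\alpha=\alpha$. Inserting $\beta$ and its reverse between consecutive meridians does not change the homotopy class of $\Gamma$. After closing up the paths by the reverse of $\beta$ if $k$ is odd, $\Gamma_*[M]$ becomes $\alpha^k\ne0$. This proves (11).

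Now suppose that the error is less than $\pi$ for all $(\xi,t)$. Since $x(\xi,0)=x^0$ is constant, the map $x$ lifts to the universal cover. We may thus assume that $X$ is contractible. Choose paths $c_z$ from $x^0$ to $z$ that depend continuously on $z\in X$.

Points $a,b\in Y$ with $d(a,b)<\pi$ are joined by a unique shortest geodesic $[a,b]$, which depends continuously on them. Hence
$$
\Gamma_t(\xi)=\big(h\circ c_{x(\xi,t)}\big)*\big[h(x(\xi,t)),y^*_\xi(t)\big]*y^*_\xi|_{[t,T]},\qquad 0\le t\le T,
$$
is a homotopy of maps from $M$ to the space of paths from $h(x^0)$ to $y_1$. The map $\Gamma_0$ is $\Gamma$ preceded by a fixed path, so $(\Gamma_0)_*[M]\ne0$ by (11).

On the other hand, $\Gamma_T(\xi)$ depends only on the point $x(\xi,T)\in U_\pi(y_1)$, and its formula is continuous on all of $U_\pi(y_1)$. Thus $\Gamma_T$ factors through this open subset of $X$. A contractible manifold of positive dimension is connected and noncompact, so $U_\pi(y_1)$ has no compact component. Its homology therefore vanishes in all degrees at least $n$ [20, Proposition 3.29]. Since $\dim M\ge n$, we obtain $(\Gamma_T)_*[M]=0$, a contradiction. ∎
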